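# How Much Is Gained by Solving a Random Bottleneck Problem? Kahn–Kalai Bounds near Density One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a capacity (max–min) problem whose feasible solutions contain at most $N$ objects, where the objects carry independent standard exponential weights. Let $z$ be the median of the optimal value, and let $q=e^{-\lambda}$ be the fractional expectation threshold of the feasible family. For $\lambda\le1$ we prove
$$\tfrac14\sqrt{\lambda/(N\log(8/\lambda))}\le z\le\lambda .$$
Both bounds are best possible up to constants when $\lambda\ge(\log N)/N$. For every fixed $q_0\in(0,1)$, we prove that the smallest possible $z$ over families with $q\le q_0$ is $N^{-1/\lceil1/q_0\rceil+o(1)}$. These are the sharp forms of the fractional Kahn–Kalai theorem for expectation thresholds bounded away from zero. We give applications to sums with rare costs, bottleneck quadratic assignment, and robust sunflowers.

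## 1. INTRODUCTION

Let $\mathcal B$ be a family of $m$ feasible solutions, each a set of at most $N$ objects, and give every object $i$ an independent random weight $w_i$. The capacity problem asks for
$$Z=\max_{\alpha\in\mathcal B}\ \min_{i\in\alpha}w_i . \tag{1}$$
Only the ranks of the weights affect which solution is optimal. We therefore take standard exponential weights. Other continuous distributions, and the min–max bottleneck problem, follow by a monotone change of variable.

Szpankowski [17], extending work of Burkard and Fincke [5], considered solutions of size exactly $N$ with $\log m=o(N)$. He showed that the best and worst values then tend to the same endpoint of the weight distribution. Albrecher [2] also studied the speed of this convergence. In our normalization, the two estimates in [17] place the median $z$ of $Z$ in the range
$$\frac{\log2}{N}\le z\le\frac{\log(2m)}{N}. \tag{2}$$
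The left side is the median value of a solution chosen without looking at the weights. Both sides tend to zero, but their ratio can be large. We ask how much the optimum *must* gain over a blind choice.

The number $m$ cannot answer this question, because all solutions might share half of their objects. The appropriate substitute for $\log(2m)/N$ is the best bound $\lambda$ obtainable from a fractional union bound over parts of solutions. Then $q=e^{-\lambda}$ is Talagrand's fractional expectation threshold [18]. Also, $p_c=e^{-z}$ is the threshold at which a random set contains a feasible solution. Our question is thus the Kahn–Kalai problem [12] for thresholds near one.

We prove two results. For $\lambda\le1$, the median is at least the geometric mean of $1/N$ and $\lambda$, divided by $O(\sqrt{\log(8/\lambda)})$. The logarithm is necessary. For $q\le q_0$, with $q_0<1$ fixed,
$$1-p_c\ge N^{-1/\lceil1/q_0\rceil-o(1)}, \tag{3}$$
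and this exponent is optimal for every $q_0$.

Frankston, Kahn, Narayanan and Park [8], building on [3], proved $p_c\le Kq\log N$ for an absolute constant $K$. Park and Pham [15] proved the same bound for the integral expectation threshold. The work closest to ours is that of Przybyłowski and Riordan [16], which gives $1-p_c\ge N^{-Kq}$ with the Park–Pham constant. They record Frankston's observation that this adds nothing to the single-solution bound once $Kq\ge1$. We know of no earlier general improvement on the left side of (2) in that range. Since $1/\lceil1/q_0\rceil\le q_0$, inequality (3) also gives the optimal constant $K=1+o(1)$ for fixed fractional threshold.

Our first proof uses a time-dependent exponent, as in Gross's proof of hypercontractivity [11]. Its conclusion is related to the container theorem of Campos and Samotij [6, Theorem B], whose bounds depend on the total number of objects. Our second proof combines three ideas:

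- an entropy decomposition in the spirit of Austin [4];
- the small conditioning sets of Friedgut and Bourgain [9], handled by the fourth-moment method of Keevash, Lifshitz, Long and Minzer [13];
- a two-parameter interpolation like that of Aizenman and Grimmett [1].

## 2. RESULTS

We make the following assumptions.

(A) The set $X$ of objects is finite. The family $\mathcal B$ consists of $m\ge1$ nonempty subsets of $X$, each of size at most $N$.

(B) The weights $w_i$, $i\in X$, are independent standard exponential variables. An object has the same weight in every solution containing it.

No bound on $|X|$ is assumed. Logarithms are natural, and $\mathsf H$ is the binary entropy function. We write $V_\delta$ for a random subset of $V$ containing each element independently with probability $\delta$. Put $D_t=\{i:w_i\le t\}$, so that $Z>t$ exactly when some solution avoids $D_t$.

For a measure $\nu$ on sets, let $\nu[S]=\nu\{\alpha:S\subseteq\alpha\}$. A probability measure is *$x$-spread* if $\nu[S]\le x^{|S|}$ for all $S$. Define
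$$\operatorname{cost}(x)=\min\Big\{\sum_Sg(S)x^{|S|}:\ g\ge0,\ \sum_{S\subseteq\alpha}g(S)\ge1\text{ for all }\alpha\in\mathcal B\Big\}.$$
Let $q=e^{-\lambda}$ be the largest $x\in[0,1]$ with $\operatorname{cost}(x)\le1/2$. Markov's inequality gives $\Pr\{Z>t\}\le\operatorname{cost}(e^{-t})$, so $z\le\lambda$. If every solution has size $N$, then $\lambda\le\log(2m)/N$.

By linear programming duality [18], $\operatorname{cost}(x)$ is the largest mass of a measure on $\mathcal B$ with $\nu[S]\le x^{|S|}$ for all $S$. Hence $q\le x$ whenever $\mathcal B$ supports an $x$-spread probability measure. By continuity $\operatorname{cost}(q)=1/2$, so $\mathcal B$ supports a probability measure with
$$\nu[S]\le2e^{-\lambda|S|}\qquad\text{for all }S. \tag{4}$$

### 2.1 Expectation Thresholds near One

**Theorem 1.** *Assume (A), (B) and $\lambda\le1$. Put*
$$\Psi(t)=\frac{2t\log2}{\lambda}+\frac{3Nt^2}{\lambda}\log\frac8\lambda .$$
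*Then, for every $t\ge0$,*
$$\Pr\{Z>t\}\ge e^{-\Psi(t)},\qquad E\min_{\alpha\in\mathcal B}|\alpha\cap D_t|\le\Psi(t). \tag{5}$$
*In particular,*
$$\frac14\sqrt{\frac{\lambda}{N\log(8/\lambda)}}\le z\le\lambda. \tag{6}$$
*For large $N$ and every $\lambda_0\in[(\log N)/N,1]$, each side of (6) is attained, up to an absolute constant, by a family with $\lambda\asymp\lambda_0$.*

**Proof.** Take $\nu$ from (4). For a nonempty subfamily $\mathcal A$ of its support, let $\phi_{\mathcal A}(t)$ denote either of the functions
$$-\log\Pr\{\text{some }\alpha\in\mathcal A\text{ avoids }D_t\},\qquad E\min_{\alpha\in\mathcal A}|\alpha\cap D_t|.$$
Let $\mathcal A-v$ consist of the members of $\mathcal A$ that omit $v$, and set $\phi_\emptyset=\infty$. Objects enter $D_t$ at rate one, so in both cases
$$\phi_{\mathcal A}'\le\sum_v\min\{1,\ \phi_{\mathcal A-v}-\phi_{\mathcal A}\}. \tag{7}$$
Indeed, in the first case the contribution of $v$ is $1-\exp(\phi_{\mathcal A}-\phi_{\mathcal A-v})$. In the second, adding $v$ raises the minimum by at most one and does not affect members of $\mathcal A-v$.

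Write $I(\mathcal A)=-\log\nu(\mathcal A)$ and
$$\Phi(t)=\max_{\mathcal A}\Big\{\phi_{\mathcal A}(t)-\frac{2t}{\lambda}I(\mathcal A)\Big\}.$$
This is a maximum of finitely many smooth functions. It is locally Lipschitz, and for almost every $t$ its derivative is that of any maximizing function. Also $\Phi(0)=0$.

Fix such a $t$ and a maximizer $\mathcal A$. Put $I=I(\mathcal A)$ and $x_v=\nu(v\in\alpha\mid\mathcal A)$. Comparing $\mathcal A$ with $\mathcal A-v$ gives
$$\phi_{\mathcal A-v}-\phi_{\mathcal A}\le\frac{2t}{\lambda}\log\frac1{1-x_v}\qquad(x_v<1). \tag{8}$$

Let $\eta=(\lambda/8)^2$ and $U=\{v:x_v>1-\eta\}$. We bound $|U|$ using the entropy of $R=\alpha\cap U$ under $\nu(\cdot\mid\mathcal A)$. By (4), each value $r$ of $R$ has probability at most $2e^{I-\lambda|r|}$. Therefore
$$\lambda(1-\eta)|U|-I-\log2\le\operatorname{Ent}(R)\le|U|\,\mathsf H(\eta)\le2\sqrt\eta\,|U|=\frac\lambda4|U|.$$
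It follows that $|U|\le2(I+\log2)/\lambda$.

For $v\notin U$, convexity gives
$$\log\frac1{1-x_v}\le\frac{x_v}{1-\eta}\log\frac1\eta\le3x_v\log\frac8\lambda .$$
Now apply (7), using the bound $1$ on $U$ and (8) elsewhere. Since $\sum_vx_v\le N$,
$$\Phi'(t)\le|U|+\frac{6Nt}{\lambda}\log\frac8\lambda-\frac{2I}{\lambda}\le\Psi'(t).$$
Thus $\Phi\le\Psi$. Taking $\mathcal A$ to be the whole support proves (5). Since $\lambda N\ge zN\ge\log2$, the value of $\Psi$ at the left side of (6) is less than $\log2$. This proves (6).

It remains to give the extremal families. For $m$ disjoint solutions of size $N$, we have $\Pr\{Z\le t\}=(1-e^{-Nt})^m$. Hence $z\asymp\lambda\asymp\log(2m)/N$, and the upper bound is attained.

For the lower bound, let $n\le N$ exceed a large absolute constant. Take a $16$-regular multigraph on $n$ vertices whose nontrivial normalized eigenvalues have modulus at most $1/2$ [10]. Put $k=\lfloor\frac12\log_{16}n\rfloor$. A stationary walk with $k$ vertices avoids a set $S$ with probability at most $(1-|S|/(2n))^k$ [19, Theorem 4.17].

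Let $X$ be the vertex set of $r=\lfloor N/n\rfloor$ disjoint copies of this graph. A solution is what remains after deleting one such walk from each copy. Independent walks give an $e^{-k/(2n)}$-spread measure. On the other hand, $m\le n^{2r}$ and all solutions have size at least $nr/2$. Thus $\lambda\asymp(\log n)/n$, which covers the stated range.

Every solution meets $D_t$ if some copy contains two points of $D_t$ at distance at least $k$. The two lightest vertices of a copy form a uniform pair, independent of the ordered weights. They are this far apart with probability $1-O(n^{-1/2})$. So each copy independently blocks all solutions with probability at least
$$0.9\Pr\{\operatorname{Bin}(n,1-e^{-t})\ge2\}.$$
For $t=C/(n\sqrt r)$, with $C$ a large constant, some copy does so with probability greater than $1/2$. Hence $z=O((nN)^{-1/2})$, which matches (6). ■

When $\lambda>1$, the same proof gives (5) and the lower bound in (6) with $\lambda$ replaced by $1$. This yields an answer to our opening question.

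**Corollary.** *Assume (A) and (B), with all solutions of size $N\to\infty$. The ratio of the optimal median to the median of a blind choice is bounded if $\lambda N=O(1)$. It tends to infinity if $\lambda N/\log N\to\infty$.* ■

### 2.2 Fixed Expectation Thresholds

Split the objects into $N$ blocks of size $b$, and let a solution take one object from each block. The uniform measure is $1/b$-spread, and
$$\Pr\{Z>t\}=\big(1-(1-e^{-t})^b\big)^N,\qquad z\sim\Big(\frac{\log2}{N}\Big)^{1/b}. \tag{9}$$
Our main theorem says that this example has the worst exponent throughout the range $1/b\le q_0<1/(b-1)$.

**Theorem 2.** *Fix $q_0\in(0,1)$ and $\varepsilon\in(0,1]$, and let $b=\lceil1/q_0\rceil$. Assume (A), (B) and $q\le q_0$. If $N\ge N_0(q_0,\varepsilon)$, then*
$$\Pr\{Z\le N^{-1/b-\varepsilon}\}\le N^{-\varepsilon}. \tag{10}$$
*Consequently, the infimum of $z$, and that of $1-p_c$, over these families is $N^{-1/b+o(1)}$.*

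The proof starts with a random set of deleted objects that is forced to avoid a random solution. We remove this constraint in a bounded number of rounds. Each round replaces the protected set by a much smaller one and lowers the deletion rate by a constant factor.

Fix $q_0<q_1<q_2<q_3<1/(b-1)$. Below, constants depend only on these numbers and $\varepsilon$, and $N$ is large. All measures on solutions are supported on sets of size at most $N$, with the empty set now allowed. Let $\operatorname{fail}(\nu,\delta)$ be the probability that $X_\delta$ meets every set in the support of $\nu$.

We first reduce the number of objects.

**Lemma 1.** *There is a constant integer $A\ge3$ such that, for every $q_1$-spread $\nu$ and $N^{-2}\le\delta\le1/2$,*
$$\operatorname{fail}(\nu,\delta)\le2N^{-2}+2\sup_{\nu'}\operatorname{fail}(\nu',2\delta),$$
*where $\nu'$ ranges over $q_2$-spread measures on a set of $N^A$ objects.*

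**Proof.** Choose $\theta\in(0,1/2)$ so small that $x=e^{\mathsf H(\theta)}q_1^{1-\theta}$ satisfies $(x+\theta)/(1-\theta)\le q_2$. Choose $A$ with $(A-1)\theta\ge4$. Put $n=N^A$, and let $h:X\to[n]$ be a uniformly random map.

Fix a set $R$ of size $r\ge1$. The sets $\alpha'$ with $|R\setminus\alpha'|<\theta r$ have total mass at most $x^r$. Let $W_R$ be the mass of the other sets $\alpha'$ for which $h(R)\subseteq h(\alpha')$. Exposing $h$ on $\alpha'$ first gives
$$EW_R\le(N/n)^{\theta r}\le N^{-4r}.$$
Call $\alpha$ *bad* if $W_R>\theta^{|R|}$ for some nonempty $R\subseteq\alpha$. A given $\alpha$ is bad with probability at most $\sum_{r\ge1}(\theta N^3)^{-r}$. Hence, with probability at least $1-N^{-2}$, the bad sets have mass at most $\theta$.

In that event, let $\nu'$ be the law of $h(\alpha)$ given that $\alpha$ is not bad. Every nonempty set $Q$ with $\nu'[Q]>0$ equals $h(R)$ for some $R$ of size $r=|Q|$ inside a set that is not bad. Therefore
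$$\nu'[Q]\le\frac{x^r+\theta^r}{1-\theta}\le q_2^r .$$

Finally, take $D'=[n]_{2\delta}$ independently of $h$. Given $D'$, the set $h^{-1}(D')$ is distributed as $X_{|D'|/n}$. By Chebyshev's inequality, $|D'|\ge\delta n$ with probability at least $1/2$. If $h^{-1}(D')$ meets every $\alpha$, then $D'$ meets every $h(\alpha)$. The lemma follows. ■

In Lemmas 2 and 4 we assume $|X|=N^A$. Put $\rho=N^{-\varepsilon/2}$ and $L=\log^2N$. Let $P_\alpha$ be the law of $(X\setminus\alpha)_\rho$, and let $P_\sigma=\sum_\alpha\sigma(\alpha)P_\alpha$. The *core* $S(\sigma)$ is the intersection of all sets in the support of $\sigma$. We write $\mathrm{KL}$ for relative entropy.

Call a probability measure $\sigma$ *regular* if it has these two properties.

(R1) Every $v\notin S(\sigma)$ satisfies $\sigma[\{v\}]\le q_3$.

(R2) Every family $\mathcal A$ of positive mass satisfies
$$\mathrm{KL}(P_{\sigma(\cdot|\mathcal A)}\,\|\,P_\sigma)\le L^{-1}\log(1/\sigma(\mathcal A)).$$

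**Lemma 2.** *Let $\nu$ be $q_2$-spread and supported on sets of size at most $\ell$. Apart from a remainder of mass at most $N^{-2}$, the measure $\nu$ is a nonnegative combination of regular measures whose cores have size $O(L\rho\ell+\log N)$.*

**Proof.** Suppose that the part of $\nu$ not yet decomposed has mass at least $N^{-2}$. Its normalization $\nu'$ satisfies $\nu'[S]\le N^2q_2^{|S|}$. For probability measures $\tau$ on the support of $\nu'$, define
$$G(\tau)=L\,\mathrm{KL}(P_\tau\|P_\emptyset)-\mathrm{KL}(\tau\|\nu'),\qquad \Gamma(\tau)=G(\tau)+|S(\tau)|\log(1/q_3).$$
The function $\Gamma$ is upper semicontinuous, so it has a maximizer $\sigma$.

Consider the simplex of measures $\tau$ on the support of $\sigma$. There $S(\tau)\supseteq S(\sigma)$, so $G(\tau)\le G(\sigma)$. Moreover,
$$G(\tau)=\Lambda(\tau)+L\,\mathrm{KL}(P_\tau\|P_\sigma)-\mathrm{KL}(\tau\|\sigma),$$
where $\Lambda(\tau)=L\,E_{P_\tau}\log(P_\sigma/P_\emptyset)-E_\tau\log(\sigma/\nu')$ is linear. The two relative entropies vanish to second order at $\sigma$, which is in the relative interior of the simplex. Hence $\Lambda$ is constant on the simplex. The inequality $\Gamma(\tau)\le\Gamma(\sigma)$ now becomes
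$$L\,\mathrm{KL}(P_\tau\|P_\sigma)+\big(|S(\tau)|-|S(\sigma)|\big)\log(1/q_3)\le\mathrm{KL}(\tau\|\sigma).$$
Conditioning $\sigma$ on $\{v\in\alpha\}$ gives (R1), and conditioning on $\mathcal A$ gives (R2).

Let $S=S(\sigma)$. Convexity gives $\mathrm{KL}(P_\sigma\|P_\emptyset)\le-\ell\log(1-\rho)\le2\rho\ell$. Also,
$$\mathrm{KL}(\sigma\|\nu')\ge-\log\nu'[S]\ge|S|\log(1/q_2)-2\log N.$$
Since $\Gamma(\sigma)\ge\Gamma(\nu')\ge0$, we get $|S|\log(q_3/q_2)\le2L\rho\ell+2\log N$.

Subtract the largest possible multiple of $\sigma$ from the remaining measure, and repeat. The support shrinks at each step, so the process ends. ■

For a function $g$ of independent Bernoulli variables, let $\partial_xg$ be the difference between its values at $Y_x=1$ and $Y_x=0$. Let $\partial_U=\prod_{x\in U}\partial_x$. We write $g^{\le d}$ and $g^{>d}$ for the parts of its orthogonal expansion of degree at most $d$ and greater than $d$. The next lemma follows the replacement argument of [13].

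**Lemma 3.** *Let $g\ge0$ be a function of independent Bernoulli$(\rho)$ variables $Y_x$. Suppose that $\|\partial_Ug\|_2\le\|g\|_2$ for all $U$, and that $\|g^{>d}\|_2\le\|g\|_2/2$. Then*
$$\Pr\{g\ge\|g\|_2/4\}\ge144^{-d}/16.$$

**Proof.** We may assume $\|g\|_2=1$. Regard $u=g^{\le d}$ as a multilinear polynomial in $y_x=Y_x-\rho$. Since $\partial_Uu$ is a truncation of $\partial_Ug$, it has norm at most one.

Put $\omega=\rho(1-\rho)$, and let $y'_x=\pm\sqrt{2\omega}$ have independent fair signs. Both $|Ey_x^3|$ and $Ey_x^4$ are at most $\omega$. Thus, for real $u_0,u_1$,
$$E(u_0+y_xu_1)^4\le u_0^4+8\omega u_0^2u_1^2+3\omega u_1^4\le E(u_0+y'_xu_1)^4+3\omega u_1^4 .$$
Replacing the variables one at a time gives
$$Eu^4\le\sum_U(3\omega)^{|U|}E\big[(\partial_Uu)(y')^4\big].$$
Bonami's lemma [14, Chapter 9] states that $EQ^4\le9^d(EQ^2)^2$ for a polynomial $Q$ of degree at most $d$ in fair signs. Passing from $y$ to $y'$ multiplies second moments by at most $2^d$. Writing $\hat u$ for the orthonormal coefficients, we obtain
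$$Eu^4\le36^d\sum_U(3\omega)^{|U|}\|\partial_Uu\|_2^2=36^d\sum_R4^{|R|}\hat u(R)^2\le144^d .$$
Hölder's inequality finishes the proof:
$$\tfrac34\le Eu^2=E[gu]\le\tfrac14+\|u\|_4\Pr\{g\ge\tfrac14\}^{1/4}.\qquad■$$

The next lemma is the source of the exponent $b$. It says that, for a regular measure, a sparse observation rarely gives strong evidence that an object belongs to the solution. Put
$$\gamma=1-(b-1)q_3>0,\qquad\kappa=144^{-(2b-1)}/16,\qquad M=33/(\gamma\kappa).$$

**Lemma 4.** *Let $\sigma$ be regular, let $v\notin S(\sigma)$, and put $V'=X\setminus(S(\sigma)\cup\{v\})$. Let $0\le a\le c$ and $N^{-2}\le c\le\rho/4$. Draw $\alpha$ from $\sigma$. Then put each $x\in V'$ into $D$ independently, with probability $a$ if $x\in\alpha$ and $c$ otherwise. For every function $0\le\psi\le1$,*
$$E[1_{v\in\alpha}\psi(D)]\le M\,E[1_{v\notin\alpha}\psi(D)]+2\sigma[\{v\}](2c/\rho)^{b-1}+N^{-A}.$$

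**Proof.** We may assume $\sigma[\{v\}]\ge N^{-A}$. Put $s=c/\rho$ and $\zeta=2s$. Let $\mathcal E$ consist of the sets $Q$ with
$$\Pr\{v\in\alpha,\ D=Q\}>M\Pr\{v\notin\alpha,\ D=Q\}.$$
It suffices to prove
$$\Pr\{D\in\mathcal E\mid v\in\alpha\}\le2\zeta^{b-1}. \tag{11}$$

*Step 1: choosing a pattern.* We can generate $D$ in two stages. First draw $Y$ from $P_\alpha$. Then include each $x\in V'$ independently with probability $a+s'Y_x$, where $s'=(c-a)/\rho\le s$. The second stage does not depend on $\alpha$. Let $Tf(Y)=E[f(D)\mid Y]$ be its averaging operator.

A *pattern* is a pair $\pi=(J,J')$ with $J'\subseteq J\subseteq V'$. Define
$$f_\pi(Q)=1_{\mathcal E}\big((Q\setminus J)\cup J'\big),\qquad g_\pi=Tf_\pi,\qquad\beta(\alpha)=\max_\pi\zeta^{|J|}\|g_\pi\|_\alpha,$$
where $\|\cdot\|_\alpha$ is the norm of $L^2(P_\alpha)$. We have $\beta\le1$, and the empty pattern gives $\beta(\alpha)\ge\Pr\{D\in\mathcal E\mid\alpha\}$.

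Suppose that (11) fails. Then $\bar\beta=E[\beta\mid v\in\alpha]>2\zeta^{b-1}$. The sets with $\beta(\alpha)\ge\bar\beta/2$ have mass at least $N^{-A}\bar\beta/2\ge N^{-A-2b}$. For each of them, a maximizing pattern has $|J|\le b-2$. There are only $N^{O(1)}$ such patterns. So one pattern $\pi=(J,J')$ is a maximizer throughout a family $\mathcal A$ with
$$\sigma(\mathcal A)\ge N^{-O(1)},\qquad\beta\ge\bar\beta/2\ \text{ on }\mathcal A.$$
Write $g=g_\pi$.

*Step 2: $g$ is large with constant probability.* Fix $\alpha\in\mathcal A$, and view $g$ as a function of $(Y_x)_{x\in V'\setminus\alpha}$. We have $\partial_Ug=(s')^{|U|}T\partial_Uf_\pi$. This vanishes if $U$ meets $J$. Otherwise $\partial_Uf_\pi$ is a signed sum of $2^{|U|}$ functions $f_{\pi'}$ whose patterns have first set $J\cup U$. Maximality of $\pi$ therefore gives
$$\|\partial_Ug\|_\alpha\le\zeta^{|U|}\max_{\pi'}\|g_{\pi'}\|_\alpha\le\|g\|_\alpha .$$

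For $x\notin\alpha$, the operator $T$ sends the standardized indicator of $\{x\in D\}$ to a multiple of the standardized $Y_x$. The square of the multiplier is
$$\frac{(s')^2\rho(1-\rho)}{c(1-c)}\le s.$$
Average $f_\pi$ over the coordinates in $\alpha$ and expand in the others. Since $0\le f_\pi\le1$, we get $\|g^{>2b-1}\|_\alpha\le s^b$. This is at most $\|g\|_\alpha/2$, because $\|g\|_\alpha\ge\beta(\alpha)>\zeta^{b-1}$.

Lemma 3 applies. With $\xi=\zeta^{-|J|}\bar\beta/8$, it gives
$$P_\alpha\{g\ge\xi\}\ge\kappa\qquad(\alpha\in\mathcal A). \tag{12}$$

*Step 3: passing to solutions that omit $v$.* Let $\mathcal A'$ consist of the sets avoiding $J\cup\{v\}$. Since $|J|+1\le b-1$, property (R1) gives $\sigma(\mathcal A')\ge\gamma$. By (R2) and Pinsker's inequality, both $P_{\sigma(\cdot|\mathcal A)}$ and $P_{\sigma(\cdot|\mathcal A')}$ are within $O((\log N)^{-1/2})$ of $P_\sigma$ in total variation. The event $\{g\ge\xi\}$ depends on $Y$ alone, so (12) yields
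$$P_{\sigma(\cdot|\mathcal A')}\{g\ge\xi\}\ge\kappa/2.$$

Let $\mathcal E_\pi$ be the event that $D\in\mathcal E$ and $D\cap J=J'$. For every $\alpha$,
$$\Pr\{\mathcal E_\pi\mid\alpha\}=\Pr\{D\cap J=J'\mid\alpha\}\,E_{P_\alpha}g .$$
The first factor is always at most $c^{|J'|}$, and it is at least $c^{|J'|}/2$ on $\mathcal A'$. The second is at most $\zeta^{-|J|}\beta(\alpha)$. Hence
$$\Pr\{v\in\alpha,\ \mathcal E_\pi\}\le8c^{|J'|}\xi,\qquad\Pr\{v\notin\alpha,\ \mathcal E_\pi\}\ge\tfrac14\gamma\kappa\,c^{|J'|}\xi .$$
The ratio of these probabilities is at most $32/(\gamma\kappa)<M$. This contradicts the definition of $\mathcal E$. ■

**Proof of Theorem 2.** We first treat a $q_2$-spread measure $\nu$ on $N^A$ objects. Put $\delta=2N^{-1/b-\varepsilon}$. We claim that, uniformly in $\nu$,
$$\operatorname{fail}(\nu,\delta)=o(N^{-\varepsilon}). \tag{13}$$
Let $F(D)$ be the indicator that $D$ meets every set in the support of $\nu$. It is increasing, so $0\le\partial_vF\le1$.

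Let $\sigma$ be any regular measure, with core $S$, and let $\delta'$ lie between $\delta$ and a constant multiple of $\delta$. For $\theta\in[0,1]$, put
$$a=\theta\delta',\qquad c=(M+1-M\theta)\delta'.$$
Draw $\alpha$ from $\sigma$. Form $D^\theta\subseteq X\setminus S$ by independent choices, with probability $a$ inside $\alpha$ and $c$ outside it. Differentiating and applying Lemma 4 gives
$$\frac{d}{d\theta}EF(D^\theta)=\delta'\sum_{v\notin S}E\big[(1_{v\in\alpha}-M1_{v\notin\alpha})\,\partial_vF(D^\theta)\big]\le\delta'\big(2N(2c/\rho)^{b-1}+1\big).$$
The right side is $O(N^{-(b+1)\varepsilon/2}+\delta)=o(N^{-\varepsilon})$. Integrating over $\theta$, we obtain
$$EF\big((X\setminus S)_{\delta'}\big)\le E_{\alpha\sim\sigma}EF\big((X\setminus\alpha)_{(M+1)\delta'}\big)+o(N^{-\varepsilon}). \tag{14}$$

Let $k=\lceil3/\varepsilon\rceil$. We construct random sets $S_0\supseteq S_1\supseteq\dots\supseteq S_k$, starting with $S_0\sim\nu$. Decompose the law of $S_j$ by Lemma 2. Let $S_{j+1}$ be the core of the component from which $S_j$ is drawn, or the empty set if it is drawn from the remainder.

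Each $S_j$ is $q_2$-spread, because it is contained in $S_0$. The maximum sizes satisfy $\ell_{j+1}\le N^{-\varepsilon/3}\ell_j+O(\log N)$, so $\ell_k=O(\log N)$.

Put $\delta_j=(M+1)^{k-j}\delta$ and $e_j=EF((X\setminus S_j)_{\delta_j})$. Then $e_0=0$, since the deleted set avoids $S_0$. Averaging (14) over the components gives
$$e_{j+1}\le e_j+o(N^{-\varepsilon})+N^{-2}.$$
Finally, $EF(X_\delta)\le e_k+\delta\ell_k$. This proves (13).

Now take an arbitrary family with $q\le q_0$, and let $\nu$ satisfy (4). Choose $K$ to maximize $\nu[K]q_1^{-|K|}$. Comparison with the empty set gives $|K|\le\log2/\log(q_1/q_0)$. By maximality, the law $\nu_K$ of $\alpha\setminus K$, given $K\subseteq\alpha$, is $q_1$-spread. For $t=N^{-1/b-\varepsilon}$, Lemma 1 and (13) give
$$\Pr\{Z\le t\}\le|K|t+\operatorname{fail}(\nu_K,t)=o(N^{-\varepsilon}).$$
This proves (10). Example (9) supplies the matching upper bound on the infimum. ■

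**Remark 1.** If $\log m\le N^{O(1)}$, Theorem 2 also holds for the integral expectation threshold of [12]. Indeed, an optimal integral cover costs at most $1+\log m$ times an optimal fractional one [7]. For any $q'\in(q_0,q_1)$, duality then gives a probability measure with $\nu[S]\le N^{O(1)}(q')^{|S|}$. The last paragraph of the proof goes through with $|K|=O(\log N)$.

**Remark 2.** For $b=2$, Theorem 1 replaces the factor $N^{o(1)}$ by a constant. We have not proved this for $b\ge3$. Theorem 2 also requires $q_0$ to be fixed, so it does not determine the best Kahn–Kalai constant when $q=O(1/\log N)$.

## 3. APPLICATIONS

We give three consequences. The first two concern problems from [17], and the third is stated in terms of $m$ and $N$ alone.

### 3.1 The Sum Objective with Rare Costs

Let every solution have size $N$, and let $\lambda\le1$. Give each object cost $1$ with probability $\delta\le1/2$, and cost $0$ otherwise. Write $Z_{\min}$ for the smallest total cost.

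If $\log(2m)=o(N\delta)$, Chernoff's inequality and a union bound show that, with probability tending to one, every solution costs $(1+o(1))N\delta$. This is the phenomenon described in [17]. In the other direction, (5) with $t=-\log(1-\delta)\le2\delta$ gives
$$\frac{EZ_{\min}}{N\delta}\le\frac3{\lambda N}+\frac{12\delta}{\lambda}\log\frac8\lambda .$$
So if $\lambda N\to\infty$ and $\delta=o(\lambda/\log(8/\lambda))$, the expected optimum is a vanishing fraction of the cost of a blind choice. For families with $\lambda\asymp(\log m)/N$ and $m\to\infty$, this locates the boundary between the two behaviours within a factor of order $\log(8/\lambda)$.

### 3.2 The Bottleneck Quadratic Assignment Problem

Let $n$ be even and let the objects be the edges of $K_n$. The solutions are the copies of a fixed $n$-vertex graph $H$. Both ends of (6) are relevant here.

For $H=K_{n/2,n/2}$, we have $m\le2^n$, so $\lambda=O(1/n)$. At $t=1/(2n)$, the graph $D_t$ has fewer than $n/2$ nonisolated vertices with high probability. Placing them on one side gives a solution avoiding $D_t$. Hence $z\asymp\lambda\asymp1/n$.

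Now let $H$ be the complement of a perfect matching. A uniform perfect matching avoids an edge set $S$ with probability at most $e^{-|S|/(2n)}$. To see this, repeatedly expose the partner of a vertex of largest remaining $S$-degree $d$. This hits $S$ with probability at least $d/n$ and removes at most $2d$ of its edges. Thus $\lambda\ge1/(2n)$.

However, $Z>t$ now holds exactly when $D_t$ is a matching. The threshold for two adjacent edges gives $z\asymp n^{-3/2}$. The lower bound in (6) is therefore within a factor $O(\sqrt{\log n})$ of the truth.

### 3.3 Robust Sunflowers

Following [3], call a family of at least two sets with common intersection $K$ a *$p$-robust sunflower* if $K\cup X_p$ contains one of its members with probability greater than $1/2$. Let $R(N,p)$ be the largest size of a family of $N$-sets containing no such subfamily.

**Theorem 3.** *If $\theta\in(0,1)$ is fixed and $1/\theta$ is not an integer, then*
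$$R(N,1-N^{-\theta})=\big(\lfloor1/\theta\rfloor+o(1)\big)^N .$$

**Proof.** Let $b=\lceil1/\theta\rceil$, so that $1/b<\theta<1/(b-1)$. Fix $q_0\in[1/b,1/(b-1))$, and let $\nu$ be uniform on a family of more than $q_0^{-N}$ sets of size $N$.

Choose $K$ to maximize $\nu[K]q_0^{-|K|}$. It is not a member of the family, since members have value less than one. The sets $\alpha\setminus K$ with $\alpha\supseteq K$ support a $q_0$-spread measure, so they have no common element. Theorem 2, with $\varepsilon<\theta-1/b$, shows that the members containing $K$ form a robust sunflower for large $N$. Letting $q_0$ approach $1/(b-1)$ proves the upper bound.

The lower bound is trivial for $b=2$. For $b\ge3$ we use the code construction of [3]. Take $N$ blocks of size $b-1$, and put $\Delta=\lceil N^{\theta(b-1)}\rceil=o(N)$. A greedy choice gives $(b-1)^Ne^{-o(N)}$ transversals, any two of which differ in at least $\Delta$ blocks. The intersection of two or more of them misses at least $\Delta$ blocks, and $X_p$ must meet all of these. For $p=1-N^{-\theta}$, this has probability at most $(1-N^{-\theta(b-1)})^\Delta\le1/e$. ■
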